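\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,fullpage,enumerate}
\usepackage[numbers,compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Rc}{\mathcal{R}}
\newenvironment{proof}{\noindent{\it Proof :~}}{\hfill$\diamondsuit$\\}

\title{Optimality of static feedback among all causal controllers\\ for linear systems with reordering delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaled small-gain arguments lead to linear matrix inequalities (LMIs) for the design of static controllers for linear systems with time-varying delays. These conditions are regarded as conservative, since they use nothing about a delay but the $L_2$-gain of its operator, and since they exclude controllers with memory. We show that they are exact when the delays range over all those that obey the given gain bounds, a class in which samples may be reordered. For any system in linear fractional form, one LMI gives the best $L_2$-performance that a causal controller can guarantee, together with internal stability, uniformly over this class. The controller may be nonlinear or adaptive and may measure the state, the disturbances and the delays, yet it does no better than a static full-information law. For retarded systems with discrete state delays of unit gain and an undelayed input, no uniformity is needed. Unless the plant lies on the boundary of the feasible set, either a memoryless state-feedback stabilizes it for all bounded delays of the class, or every causal controller can be driven to exponential divergence by delays below a fixed finite bound. No positivity is assumed on the system. The proofs use instead the fact that strict contractions act as doubly stochastic matrices on suitable finite families of vectors.
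\end{abstract}

\section{Introduction}

A classical way of stabilizing the time-delay system
\begin{equation}\label{eq:tds}
\dot x(t)=A_0x(t)+\sum_{i=1}^NA_ix(t-h_i(t))+Bu(t)
\end{equation}
is to look for a gain $K$ and matrices $P,Q_i\succ0$ that satisfy the Riccati inequality
\begin{equation}\label{eq:ric}
(A_0+BK)^TP+P(A_0+BK)+\sum_{i=1}^N\left(Q_i+\kappa_iPA_iQ_i^{-1}A_i^TP\right)\prec0,
\end{equation}
and to apply $u=Kx$. One takes $\kappa_i=1$ for a constant delay and $\kappa_i=(1-\eta_i)^{-1}$ when $\dot h_i\le\eta_i$ with $\eta_i\in[0,1)$; see e.g. \cite{Boyd,Gu,Fridman}. In input-output terms, \eqref{eq:ric} is a small-gain condition with constant scalings, and $\sqrt{\kappa_i}$ is a bound on the $L_2$-gain of the $i$-th delay operator.

Briat \cite{Briat} showed that input-output conditions are exact for the analysis of many classes of linear \emph{positive} systems with delays. He contrasted this with general systems, for which they are known only to be sufficient. He also left open the necessity of the $L_2$ conditions for time-varying delays, and proposed controller design as a next step. In design there are two apparent sources of conservatism. A delay is a very special operator, and $u=Kx$ is a very special controller. Richer multipliers \cite{Kao}, packet-level models \cite{Steinberger} and delay-dependent controllers \cite{Wu} have all been developed to obtain better sufficient conditions.

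The closest converse results are of two kinds. The first concerns abstract uncertainties. Constant scalings are necessary for robustness against all norm-bounded time-varying operators \cite{Megretski,Shamma,Paganini}, and Savkin and Petersen \cite{Savkin} proved that nonlinear control brings no advantage for absolute stabilization against uncertainties described by integral quadratic constraints. These proofs let the uncertainty synthesize a worst-case signal. A delay cannot do so. It can only replay values that have already occurred, and in closed loop these values are shaped by the controller. The second kind concerns Verriest's problem \cite{Verriest} of describing when \eqref{eq:ric} is feasible with $B=0$ and $N=\kappa_1=1$. Humpherys \cite{Humpherys} recently answered it in terms of covariance balances of the resolvent. That characterization is algebraic, and involves neither destabilizing delays nor controllers.

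We show here that both sources of conservatism vanish over the class $\Hc_\kappa$ of all delays whose operator has $L_2$-gain at most $\sqrt\kappa$. This is the largest class to which the small-gain argument applies. For $\kappa=1$ it describes a channel that may reorder samples but does not duplicate them. We prove the following statements.
\begin{enumerate}[(i)]
\item For a system in linear fractional form, some causal controller achieves internal stability and an $L_2$-gain smaller than $\gamma$, uniformly over $h_i\in\Hc_{\kappa_i}$, if and only if the scaled small-gain LMI is feasible. A static full-information law then does so (Theorem \ref{th:main}).
\item The system \eqref{eq:tds} can be stabilized in the same uniform sense by some causal controller if and only if \eqref{eq:ric} is feasible (Theorem \ref{th:tds}).
\item Let $\kappa_i=1$. If the plant \eqref{eq:tds} is not a limit of plants for which \eqref{eq:ric} is feasible, then there is a finite $\bar h$ such that every causal controller is driven to exponential divergence by piecewise constant delays in $\Hc_1$ bounded by $\bar h$ (Theorem \ref{th:div}). Hence \eqref{eq:ric} holds if and only if the plant and all nearby plants can be kept bounded under such delays, for every delay bound (Theorem \ref{th:dich}).
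\end{enumerate}
The controllers may be nonlinear, have unlimited memory and measure the present and past values of the delays. They may not know the future of the delays. Reordering is essential to our proofs, and we do not claim necessity over the smaller class of differentiable delays with $\dot h_i\le\eta_i$. Section \ref{sec:example} shows that (iii) is false for constant delays.

The method turns a certificate of infeasibility of the LMI into a finite Markov chain. The chain tells the delay which sample to deliver next, and it also solves the adjoint equation up to martingale increments. Pairing it with the state eliminates the control input, whatever the controller. Martingale terms express causality in the same way in the duality theory of stochastic control \cite{Bismut}.\\

\noindent\textbf{Outline.} Section \ref{sec:prelim} defines the systems, the controllers and the delays. Section \ref{sec:tools} gives the infeasibility certificates and the doubly stochastic representation. Systems in linear fractional form are treated in Section \ref{sec:lft} and the system \eqref{eq:tds} in Section \ref{sec:tds}.\\

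\noindent\textbf{Notations.} All matrices are real. We write $|\cdot|$ for the Euclidean norm of a vector and for the Lebesgue measure of a set, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The symbols $\prec$, $\preceq$ refer to the semidefinite order, $\col$ stacks its arguments vertically and $\E$ is the expectation. We set $\tau_i(t):=t-h_i(t)$ and say that channel $i$ \emph{reads} the instant $\tau_i(t)$ at time $t$.

\section{Preliminaries}\label{sec:prelim}

\subsection{System definition}

We consider systems in linear fractional (LFT) form
\begin{equation}\label{eq:lft}
\begin{array}{rcl}
\dot x(t)&=&Ax(t)+Ew(t)+Bu(t)+v_0(t),\qquad x(0)=0,\\
z(t)&=&Cx(t)+Fw(t)+Du(t),\\
w_i(t)&=&z_i(t-h_i(t))+v_i(t),\qquad i=1,\ldots,N,
\end{array}
\end{equation}
where $w=\col(w_0,\ldots,w_N)$, $z=\col(z_0,\ldots,z_N)$ and $z(t)=0$ for $t<0$. The disturbance $w_0$ and the output $z_0$ form the performance channel, which may be absent. The input $v=\col(v_0,\ldots,v_N)$ serves to define internal stability. Systems with discrete delays, delay-difference equations, coupled differential-difference equations and neutral systems are all put in linear fractional form in \cite{Briat}. In particular, \eqref{eq:tds} corresponds to
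\begin{equation}\label{eq:data}
A=A_0,\quad E=[A_1\ \ldots\ A_N],\quad C=\col(I,\ldots,I),\quad F=0,\quad D=0,
\end{equation}
with no performance channel.

\begin{definition}\label{def:causal}
A causal controller for \eqref{eq:lft}, on a given class of delays, is any rule that assigns a solution $(x,u,w,z)$ to each delay vector $h$ of the class and each $(w_0,v)\in L_2$, subject to the following conditions. The solution is locally square integrable, $x$ is locally absolutely continuous, and data $(h,w_0,v)$ that agree on $[0,t)$ give solutions that agree almost everywhere on $[0,t)$.
\end{definition}

This covers every well-posed feedback law that uses present and past values of any of the signals and delays. When \eqref{eq:tds} is started from a continuous initial function and has no exogenous input, we use the same definition with $h$ as the only datum. The rule may then depend on the initial function, and $u$ need only be locally integrable.

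\subsection{Delays and gains}

\begin{definition}
For $\kappa\ge1$, the class $\Hc_\kappa$ consists of the measurable functions $h:\R_{\ge0}\to\R_{\ge0}$ such that $|\{t\ge0:\ t-h(t)\in S\}|\le\kappa|S|$ for every Borel set $S\subset\R$.
\end{definition}

By approximation with simple functions, $h\in\Hc_\kappa$ if and only if
\begin{equation}\label{eq:gain}
\int_0^t|f(s-h(s))|^2ds\le\kappa\int_{-\infty}^t|f(s)|^2ds
\end{equation}
for all $f\in L_2(\R)$ and $t\ge0$. The class contains the constant delays and the differentiable delays with $\dot h\le1-1/\kappa$. We call $h\in\Hc_\kappa$ \emph{elementary} if it is bounded and piecewise affine, with finitely many pieces whose slopes are $0$ or $1-1/\kappa$.

\begin{definition}\label{def:level}
A causal controller is $L_2$-stabilizing on a class of delays if there is an $M<\infty$ such that $\|(x,u,w,z)\|_{L_2}\le M$ for all delays of the class and all inputs with $\|(w_0,v)\|_{L_2}\le1$. It achieves the level $\gamma$ if, moreover, there is a $\gamma'<\gamma$ such that $\|z_0\|_{L_2}\le\gamma'\|w_0\|_{L_2}$ for all delays of the class whenever $v=0$.
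\end{definition}

\section{Infeasibility certificates and doubly stochastic matrices}\label{sec:tools}

\subsection{The scaled small-gain condition and its dual}

Fix $\gamma>0$ and $\kappa_1,\ldots,\kappa_N\ge1$. For full symmetric matrices $R_i\succ0$, let
\[
R_z:=\diag(I,R_1,\ldots,R_N),\qquad R_w:=\diag(\gamma^{-2}I,\kappa_1R_1,\ldots,\kappa_NR_N).
\]
The scaled small-gain condition for full-information design \cite{Packard,Boyd} is the LMI
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
AY+BW_x+(AY+BW_x)^T&ER_w+BW_w&(CY+DW_x)^T\\
\star&-R_w&(FR_w+DW_w)^T\\
\star&\star&-R_z
\end{bmatrix}\prec0
\end{equation}
in the variables $Y\succ0$, $R_i\succ0$, $W_x$ and $W_w$. The next two propositions are applications of semidefinite duality, in the manner of \cite{Balakrishnan}. We use the factorization lemma \cite{Douglas}: if $X_1X_1^T\preceq X_2X_2^T$, then $X_1=X_2T$ for some $T$ with $\|T\|\le1$.

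\begin{proposition}\label{prop:dual}
The following statements are equivalent:
\begin{enumerate}[(i)]
\item The LMI \eqref{eq:lmi} is feasible.
\item There exist $Y,R_i\succ0$ such that, for all $(\xi,\zeta)\ne0$ with $B^T\xi+D^T\zeta=0$,
\begin{equation}\label{eq:form}
2\xi^TY(A^T\xi+C^T\zeta)+(E^T\xi+F^T\zeta)^TR_w(E^T\xi+F^T\zeta)-\zeta^TR_z\zeta<0.
\end{equation}
\end{enumerate}
If they fail, there exist matrices $U$ and $Z=\col(Z_0,\ldots,Z_N)$, with a common number $r$ of columns, and matrices $T_i$ with $\|T_i\|\le1$, such that $H:=A^TU+C^TZ$ and $\Psi=\col(\Psi_0,\ldots,\Psi_N):=E^TU+F^TZ$ satisfy
\begin{equation}\label{eq:cert}
\begin{gathered}
B^TU+D^TZ=0,\qquad UH^T+HU^T\succeq0,\qquad\|U\|_F^2+\|\Psi\|_F^2=1,\\
\gamma\|Z_0\|_F\le\|\Psi_0\|_F,\qquad Z_i=\sqrt{\kappa_i}\,\Psi_iT_i,\quad i=1,\ldots,N.
\end{gathered}
\end{equation}
\end{proposition}
\begin{proof}
By the projection lemma \cite{Gahinet}, an inequality $\mathcal L+\mathcal BW\mathcal C+(\mathcal BW\mathcal C)^T\prec0$ has a solution $W$ if and only if $\mathcal L$ is negative definite on $\ker\mathcal C$ and on $\ker\mathcal B^T$. We apply this with $W=[W_x\ W_w]$ and $\mathcal B=\col(B,0,D)$. The first condition reads $-R_z\prec0$. The second becomes \eqref{eq:form} after maximization over the middle component of the vector.

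Assume that (ii) fails. Let $Y,R_i\succ0$ vary, and allow a common positive factor in front of the first blocks of $R_z$ and $R_w$. The quadratic forms in \eqref{eq:form}, restricted to $\mathcal N:=\ker[B^T\ D^T]$, then make up a convex cone. By homogeneity, it does not meet the open cone of negative definite forms. Separating the two cones gives a nonzero $X\succeq0$, with range in $\mathcal N$, whose trace pairing with all these forms is nonnegative. Writing $X=\col(U,Z)\col(U,Z)^T$ and varying the unknowns separately, we get
\[
UH^T+HU^T\succeq0,\qquad\gamma^{-2}\|\Psi_0\|_F^2\ge\|Z_0\|_F^2,\qquad\kappa_i\Psi_i\Psi_i^T\succeq Z_iZ_i^T.
\]
The factorization lemma gives the $T_i$. If $U$ and $\Psi$ were both zero, then $Z$ would be zero too. We can therefore normalize as stated.
\end{proof}

For the system \eqref{eq:tds}, the certificate becomes a Hautus test with matrix-valued eigenvalues. Related operator-valued tests appear in \cite{Paganini}.

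\begin{proposition}\label{prop:hautus}
For the data \eqref{eq:data}, the following statements are equivalent:
\begin{enumerate}[(i)]
\item The LMI \eqref{eq:lmi} is feasible.
\item The Riccati inequality \eqref{eq:ric} holds for some $K$ and some $P,Q_i\succ0$.
\item There are no matrices $V\ne0$, $\Gamma$ and $T_i$, with $\Gamma+\Gamma^T\succeq0$ and $\|T_i\|\le1$, such that
\begin{equation}\label{eq:hautus}
VB=0,\qquad VA_0+\sum_{i=1}^N\sqrt{\kappa_i}\,T_iVA_i=\Gamma V.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{Proof that (i) implies (ii).} Taking $\zeta_i=R_i^{-1}Y\xi$ in \eqref{eq:form} shows that
\[
\Xi:=A_0Y+YA_0^T+\textstyle\sum_i(YR_i^{-1}Y+\kappa_iA_iR_iA_i^T)
\]
is negative definite on $\ker B^T$. By Finsler's lemma \cite{Boyd}, $\Xi-2\mu BB^T\prec0$ for some $\mu>0$. This gives \eqref{eq:ric} with $P=Y^{-1}$, $Q_i=R_i^{-1}$ and $K=-\mu B^TP$.

\noindent\textbf{Proof that (ii) implies (iii).} Suppose that such matrices exist and let $Y=P^{-1}$. Multiplying \eqref{eq:ric} by $VY$ and its transpose, and taking the trace, we get
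\[
2\tr(\Gamma VYV^T)+\sum_i\left(\|VYQ_i^{1/2}\|_F^2+\kappa_i\|VA_iQ_i^{-1/2}\|_F^2-2\sqrt{\kappa_i}\tr(T_iVA_iYV^T)\right)<0.
\]
The first term is nonnegative, and so is each summand by the Cauchy--Schwarz inequality. This is a contradiction.

\noindent\textbf{Proof that (iii) implies (i).} If (i) fails, take a certificate \eqref{eq:cert}. Here $\Psi_i=A_i^TU$, so $U\ne0$. Write $U=V^TG$, where $V$ has full row rank and $GG^T=I$. Then $VB=0$. The matrix
\[
X:=GH^T=VA_0+\textstyle\sum_i\sqrt{\kappa_i}\,(GT_i^TG^T)VA_i
\]
satisfies $V^TX+X^TV\succeq0$. This semidefinite form vanishes at any $b\in\ker V$, so that $V^TXb=0$ and $Xb=0$. Hence $X=\Gamma V$ for some $\Gamma$, and $V^T(\Gamma+\Gamma^T)V\succeq0$ gives $\Gamma+\Gamma^T\succeq0$. Thus (iii) fails.
\end{proof}

\subsection{Contractions as doubly stochastic matrices}

A delay cannot multiply a signal by a contraction $T_i$, but it can permute samples. The following result connects the two operations. It is an explicit instance of the link between the convex order and Markov kernels \cite{Strassen}. What matters here is that a single finite family serves for all contractions of norm at most $\rho$.

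\begin{lemma}\label{lem:labels}
Let $r\ge1$ and $\rho\in[1/2,1)$. There exist $\ell_1,\ldots,\ell_m\in\R^r$ with the following properties:
\begin{enumerate}[(i)]
\item $|\ell_a|\le1$, $\sum_a\ell_a=0$, and $\Sigma:=m^{-1}\sum_a\ell_a\ell_a^T$ satisfies $\rho I\preceq r\Sigma\preceq I$.
\item For every $T\in\R^{r\times r}$ with $\|T\|\le\rho$, there is a doubly stochastic matrix $\Pi(T)$ with positive entries such that $\sum_b\Pi(T)_{ab}\ell_b=T\ell_a$ for all $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g$ be uniformly distributed on the unit sphere and let $0<d<(1-\rho)/(2r)$. Partition the sphere into cells $\Omega_1,\ldots,\Omega_m$ of equal probability and diameter at most $d$. For $r=1$ these are the two points $\pm1$. For $r\ge2$ it is enough to cut the range of each spherical coordinate into many intervals of equal probability. Set $\ell_a:=\E[g\,|\,g\in\Omega_a]$, and write $\ell(g)=\ell_a$ on $\Omega_a$. Then $|g-\ell(g)|\le d$ and
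\[
\Sigma=I/r-\E[(g-\ell(g))(g-\ell(g))^T],
\]
which gives (i).

By the singular value decomposition, $T/\rho=\E[O]$ for some random orthogonal matrix $O$, which we take independent of $g$. Since $Og$ is uniform, the matrix $\Pi^0_{ab}:=\mathbb P(Og\in\Omega_b\,|\,g\in\Omega_a)$ is doubly stochastic. The vectors
\[
e_a:=T\ell_a/\rho-\textstyle\sum_b\Pi^0_{ab}\ell_b=\E[Og-\ell(Og)\,|\,g\in\Omega_a]
\]
satisfy $|e_a|\le d$ and $\sum_ae_a=0$. Define
\[
\Pi(T)_{ab}:=\rho\,\Pi^0_{ab}+\frac1m\left(1-\rho+\rho\,e_a^T\Sigma^{-1}\ell_b\right).
\]
The entries are positive because $\|\Sigma^{-1}\|\le2r$. The rows and the columns sum to one, and $\sum_b\Pi(T)_{ab}\ell_b=(T\ell_a-\rho e_a)+\rho e_a$.
\end{proof}

We call the $\ell_a$ \emph{labels}, and regard labels with different indices as different. A Markov chain $(g_k)$ on the labels with transition matrix $\Pi(T)$ is ergodic, has the uniform stationary distribution and satisfies $\E[g_{k+1}\,|\,g_0,\ldots,g_k]=Tg_k$.

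\section{Stabilization and performance of systems in LFT form}\label{sec:lft}

We can now state the first main result.

\begin{theorem}\label{th:main}
For the system \eqref{eq:lft}, the following statements are equivalent:
\begin{enumerate}[(i)]
\item Some causal controller achieves the level $\gamma$ on the delays $h_i\in\Hc_{\kappa_i}$.
\item Some causal controller achieves the level $\gamma$ on the elementary delays $h_i\in\Hc_{\kappa_i}$.
\item The LMI \eqref{eq:lmi} is feasible.
\item A static law $u=K_xx+K_ww$ achieves the level $\gamma$ on the delays $h_i\in\Hc_{\kappa_i}$.
\end{enumerate}
One can then take $K_x=W_xY^{-1}$ and $K_w=W_wR_w^{-1}$. Without a performance channel, the same holds for $L_2$-stabilization.
\end{theorem}
\begin{proof}
Clearly (iv) implies (i), which implies (ii).

\noindent\textbf{Proof that (iii) implies (iv).} This is the usual small-gain argument. Let $P=Y^{-1}$ and $Q_i=R_i^{-1}$. A congruence and a Schur complement in \eqref{eq:lmi} give an $\varepsilon>0$ such that, under the static law,
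\begin{equation}\label{eq:diss}
2x^TP(\dot x-v_0)+|z_0|^2-\gamma^2|w_0|^2+\sum_{i=1}^N\left(z_i^TQ_iz_i-\kappa_i^{-1}w_i^TQ_iw_i\right)\le-\varepsilon(|x|^2+|w|^2).
\end{equation}
By \eqref{eq:gain} and \eqref{eq:diss}, the loop map acting on $(w_1,\ldots,w_N)$ is a strict contraction on every interval $[0,t]$ for the norm $(\sum_i\kappa_i^{-1}\int_0^tw_i^TQ_iw_i)^{1/2}$. The closed loop is therefore well-posed and causal. Integrating \eqref{eq:diss} gives
\[
\|z_0\|_{L_2}^2+\varepsilon\|(x,w)\|_{L_2}^2\le\gamma^2\|w_0\|_{L_2}^2+c\|v\|_{L_2}\|(x,w,v)\|_{L_2}
\]
on $[0,t]$, with $c$ independent of $t$ and $h$. Both requirements of Definition \ref{def:level} follow.

\noindent\textbf{Proof that (ii) implies (iii).} Assume that a controller as in (ii) exists and that \eqref{eq:lmi} is infeasible. Take a certificate \eqref{eq:cert}. Since $U^TB=-Z^TD$, every solution of \eqref{eq:lft} satisfies
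\begin{equation}\label{eq:elim}
U^T\dot x-H^Tx=\Psi^Tw-Z^Tz+U^Tv_0,
\end{equation}
in which $u$ does not appear. We test this identity against random delays and inputs. They depend on three parameters, chosen in this order: a small $\theta\in(0,1/2]$, a large integer $J$ and a large $\Lambda$. Constants in $O(\cdot)$ depend only on the plant, the $\kappa_i$, the certificate and $M$. The symbol $o(1)$ refers to $\Lambda\to\infty$ with $\theta$ and $J$ fixed.

\emph{Step 1: the labels.} We have
\[
(U+\tfrac\theta2H)(U+\tfrac\theta2H)^T-(U-\tfrac\theta2H)(U-\tfrac\theta2H)^T=\theta(UH^T+HU^T)\succeq0,
\]
so $U-\frac\theta2H=(U+\frac\theta2H)T_x$ for some $T_x$ with $\|T_x\|\le1$. Apply Lemma \ref{lem:labels} with $\rho=1-\theta^2$, and let $(g_k)_{k\ge0}$ be the stationary chain with transition matrix $\Pi(\rho T_x)$. Given this chain, draw labels $g_k^i$, $i=1,\ldots,N$, independently, with $g_k^i$ distributed as the row $g_k$ of $\Pi(\rho T_i)$. All these labels are uniformly distributed. If $\mathcal F_k$ is generated by $g_0,\ldots,g_k$ and by the $g_l^i$ with $l<k$, then
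\begin{equation}\label{eq:cond}
\E[g_{k+1}\,|\,\mathcal F_k]=\rho T_xg_k,\qquad\E[g_k^i\,|\,\mathcal F_k]=\rho T_ig_k.
\end{equation}
On the $k$-th \emph{slot} $[k\theta,(k+1)\theta)$, set $g(t):=g_k$ and $g^i(t):=g_k^i$.

\emph{Step 2: the inputs.} Fix a smooth function $\chi$ supported in $(1,2)$ with $\int\chi^2=1$, and let
\[
\omega(t):=(\Lambda t)^{-1/2}\chi(\Lambda^{-1}\log t),
\]
extended by zero to $t\le0$. This weight is supported in $[e^\Lambda,e^{2\Lambda}]$ and satisfies
\begin{equation}\label{eq:weight}
\|\omega\|_{L_2}=1,\qquad\|\dot\omega\|_{L_2}=o(1),\qquad\|\sqrt{\kappa_i}\,\omega(\kappa_i\,\cdot)-\omega\|_{L_2}=o(1).
\end{equation}
We take $\col(w_0,v)=\omega\,Gg$, where the constant matrix $G$, with $\|G\|\le1$, will be chosen in Step 6. The input then has norm at most one.

\emph{Step 3: the delays.} Let $L:=J\theta$ and choose an integer $j_*$ with $j_*L>e^{2\Lambda}$. For $0\le j<j_*$, define
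\[
S_j:=[jL,(j+1)L),\qquad I_{ij}:=L+\kappa_iS_j.
\]
The interval $I_{ij}$ starts no earlier than $S_j$ ends. For each label $\ell$, let $\tau_i$ map $\{t\in I_{ij}:g(t)=\ell\}$ into $\{s\in S_j:g^i(s)=\ell\}$ in first-in first-out order, with slope $1/\kappa_i$, until one of these two sets is exhausted. Let $t_1:=L+j_*L\max_i\kappa_i$. At all remaining times $t<t_1$, set $\tau_i(t):=t-t_1$, so that the value read is zero. For $t\ge t_1$, set $\tau_i(t):=t-L$.

The map $\tau_i$ is injective, satisfies $\tau_i(t)\le t$ and has finitely many affine pieces, of slope $1/\kappa_i$ or $1$. Thus $h_i$ is an elementary delay in $\Hc_{\kappa_i}$. In particular, $x$, $\dot x$ and $z$ are $O(1)$ in $L_2$. The data $(h,w_0,v)$ take finitely many values, so no measurability of the controller is needed. Their restriction to $[0,(k+1)\theta)$ is determined by $\mathcal F_k$. By causality, so are $z$ on the $k$-th slot and $x((k+1)\theta)$.

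\emph{Step 4: the state terms cancel.} On the $k$-th slot, define
\[
\xi(t):=\left(U+(\tfrac\theta2+k\theta-t)H\right)g_k.
\]
Then $\dot\xi=-Hg$ and $\xi=Ug+O(\theta)$. By \eqref{eq:cond}, the jump of $\xi$ at $(k+1)\theta$ has conditional mean $-\theta^2(U-\frac\theta2H)g_k$ given $\mathcal F_k$. The function $y:=\omega x$ has compact support in $(0,\infty)$, and
\[
\theta\sum_k|y(k\theta)|\le\int|y|+\theta\int|\dot y|=O(1)
\]
for large $\Lambda$. Integration by parts over the slots therefore gives $\E\int(\dot\xi^Ty+\xi^T\dot y)=O(\theta)$. Using \eqref{eq:weight}, we get
\begin{equation}\label{eq:state}
\E\int\omega\,g^T(U^T\dot x-H^Tx)\,dt=O(\theta)+o(1).
\end{equation}

\emph{Step 5: the delay terms cancel.} Let $\mathcal A_i$ be the set of instants in $[0,j_*L)$ that are read by channel $i$. Define $\omega_i(s):=\sqrt{\kappa_i}\,\omega(\tau_i^{-1}(s))$ on $\mathcal A_i$ and $\omega_i(s):=0$ elsewhere. Since $g(\tau_i^{-1}(s))=g^i(s)$ on $\mathcal A_i$, a change of variables gives
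\begin{equation}\label{eq:change}
\int\omega\,g^T\Psi_i^T(w_i-v_i)\,dt=\sqrt{\kappa_i}\int\omega_i\,(g^i)^T\Psi_i^Tz_i\,ds.
\end{equation}
We compare $\omega_i$ with $\omega$. On $\mathcal A_i$ we have $|\tau_i^{-1}(s)-\kappa_is|\le(\kappa_i+1)L$, so that
\[
\|\omega_i-\omega\|_{L_2(\mathcal A_i)}\le\|\sqrt{\kappa_i}\,\omega(\kappa_i\,\cdot)-\omega\|_{L_2}+2(\kappa_i+1)L\|\dot\omega\|_{L_2}=o(1).
\]
The unread part of $S_j$ satisfies
\[
\frac{|S_j\setminus\mathcal A_i|}{L}\le\sum_\ell\left|\frac{|\{s\in S_j:g^i(s)=\ell\}|}{|S_j|}-\frac{|\{t\in I_{ij}:g(t)=\ell\}|}{|I_{ij}|}\right|.
\]
By the ergodic theorem and stationarity, both fractions on the right converge in mean to $1/m$ as $J\to\infty$, uniformly in $j$. Hence $\E|S_j\setminus\mathcal A_i|\le\varepsilon_JL$, where $\varepsilon_J$ does not depend on $j$ or $\Lambda$ and tends to zero for fixed $\theta$. Since $\sum_jL\sup_{S_j}\omega^2\le1+2L\|\dot\omega\|_{L_2}$, we conclude that $\E\|\omega_i-\omega\|_{L_2}^2\le\varepsilon_J+o(1)$.

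We may thus replace $\omega_i$ by $\omega$ in \eqref{eq:change}, at an expected cost of $O(\sqrt{\varepsilon_J})+o(1)$. By causality, \eqref{eq:cond} and $Z_i=\sqrt{\kappa_i}\Psi_iT_i$,
\[
\sqrt{\kappa_i}\,\E\int\omega\,(g^i)^T\Psi_i^Tz_i=\rho\,\E\int\omega\,g^TZ_i^Tz_i.
\]
Therefore, for $i=1,\ldots,N$,
\begin{equation}\label{eq:delay}
\E\int\omega\,g^T\left(\Psi_i^T(w_i-v_i)-Z_i^Tz_i\right)dt=O(\theta+\sqrt{\varepsilon_J})+o(1).
\end{equation}

\emph{Step 6: the contradiction.} By \eqref{eq:elim}, \eqref{eq:state} and \eqref{eq:delay},
\[
e:=\E\int\omega\,g^T\Big(\Psi_0^Tw_0-Z_0^Tz_0+U^Tv_0+\sum_{i=1}^N\Psi_i^Tv_i\Big)dt=O(\theta+\sqrt{\varepsilon_J})+o(1).
\]
If $\Psi_0\ne0$, take $w_0=\omega\Psi_0g$ and $v=0$. Lemma \ref{lem:labels}(i), the Cauchy--Schwarz inequality and the performance bound give
\[
re\ge\rho\|\Psi_0\|_F^2-\gamma'\|Z_0\|_F\|\Psi_0\|_F\ge(\rho-\gamma'/\gamma)\|\Psi_0\|_F^2.
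\]
If $\Psi_0=0$, then $Z_0=0$. In this case, or if there is no performance channel, take $w_0=0$, $v_0=\omega Ug$ and $v_i=\omega\Psi_ig$. This gives $re\ge\rho$. In both cases $e$ stays bounded away from zero for small $\theta$, whereas the choice of $\theta$, $J$ and $\Lambda$ makes it arbitrarily small. The proof is complete.
\end{proof}

The infimum of the levels achievable by causal controllers is thus the value of a semidefinite program, since \eqref{eq:lmi} is affine in $\gamma^{-2}$. It is also a lower bound for every output-feedback design. With $B=0$ and $D=0$, the theorem gives the exact worst-case $L_2$-gain of an uncontrolled system. In particular, the $L_2$ condition of \cite{Briat} for time-varying discrete delays, taken with full matrices $P$ and $Q_i$, is necessary and sufficient over the classes $\Hc_{1/(1-\eta_i)}$, whether or not the system is positive.

\section{Stabilization of linear systems with discrete delays}\label{sec:tds}

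\subsection{Stabilization -- the uniform case}

For the system \eqref{eq:tds}, the term $K_ww$ is not needed.

\begin{theorem}\label{th:tds}
Consider the system \eqref{eq:tds}, in the form \eqref{eq:lft}--\eqref{eq:data}, with delays $h_i\in\Hc_{\kappa_i}$. The following statements are equivalent:
\begin{enumerate}[(i)]
\item Some causal controller is $L_2$-stabilizing.
\item Some memoryless state-feedback $u=Kx$ is $L_2$-stabilizing.
\item The Riccati inequality \eqref{eq:ric} is feasible.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (i) implies (iii) by Theorem \ref{th:main} and Proposition \ref{prop:hautus}. By a Schur complement, \eqref{eq:ric} gives \eqref{eq:diss} for $u=Kx$, and hence (ii). Clearly (ii) implies (i).
\end{proof}

\subsection{Stabilization -- the bounded delay case}

Theorem \ref{th:tds} asks for a bound that is uniform over delays of all sizes. It leaves open the possibility that a predictor or an adaptive scheme, tuned to a given delay bound, stabilizes the system at the price of large transients. The second main result rules this out. From now on, $\kappa_i=1$ for all $i$.

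\begin{theorem}\label{th:div}
Assume that \eqref{eq:hautus} holds for some $V\ne0$, $\Gamma$ and $T_i$ such that
\begin{equation}\label{eq:strict}
\Gamma+\Gamma^T\succeq2\alpha I,\qquad\|T_i\|\le1-\alpha,\qquad\alpha\in(0,1).
\end{equation}
This is the case whenever $(A_0,\ldots,A_N,B)$ is not a limit of plants for which \eqref{eq:ric} is feasible. Then there exist $\bar h,\beta>0$ and a proper subspace $\mathcal X$ of $C([-\bar h,0],\R^n)$ with the following property. For every causal controller and every initial function outside $\mathcal X$, there are piecewise constant delays $h_i\in\Hc_1$, with $0<h_i\le\bar h$, and a $c>0$ such that the solution of \eqref{eq:tds} satisfies
\[
\max_{t-\bar h\le s\le t}|x(s)|\ge ce^{\beta t}\qquad\text{for all }t\ge0.
\]
\end{theorem}
\begin{proof}
If the plant is not such a limit, then \eqref{eq:ric} is infeasible for $(A_0-\alpha I,(1-\alpha)A_i,B)$ with some small $\alpha>0$. Proposition \ref{prop:hautus} gives a solution $(V,\Gamma^0,T_i^0)$ of \eqref{eq:hautus} for that plant, and $(V,\Gamma^0+\alpha I,(1-\alpha)T_i^0)$ is as required.

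Let $r$ be the number of rows of $V$, and set $p:=Vx$ and $q_i:=VA_ix$. By \eqref{eq:hautus}, whatever the control input,
\begin{equation}\label{eq:red}
\dot p(t)=\Gamma p(t)+\sum_{i=1}^N\big(q_i(\tau_i(t))-T_iq_i(t)\big).
\end{equation}
We have no a priori bound on these signals. We therefore construct the delays stage by stage, from the samples already produced, and compare all errors with a potential that is forced to grow.

\emph{Step 1: two functionals.} Set
\[
\delta:=\frac\alpha8,\qquad\theta:=\frac{\delta}{4r\|\Gamma\|},\qquad\rho:=\max\left\{\frac12,\ e^{-\alpha\theta/2},\ \frac{1-\alpha}{1-4\delta}\right\}<1,
\]
and take the labels of Lemma \ref{lem:labels}. The function $\nu(y):=\max_a\ell_a^Ty$ is sublinear and satisfies $0<\nu(y)\le|y|$ for $y\ne0$.

An \emph{allocation} of a set $S\subset\R$ of finite positive measure is a family of measurable functions $\pi_a\ge0$ on $S$ such that $\sum_a\pi_a=1$ and $\int_S\pi_a=|S|/m$. For a bounded measurable $f:S\to\R^r$ with mean $\bar f$, let
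\[
\Mc_S(f):=\sup_\pi\sum_a\int_S\pi_a\,\ell_a^Tf,
\]
the supremum being over allocations. This is a maximal correlation functional, as used in optimal transport \cite{Ekeland}. It does not change when a constant is added to $f$, and
\begin{equation}\label{eq:equiv}
\Mc_S(f)\le\int_S|f-\bar f|\le4r\,\Mc_S(f).
\end{equation}
The first inequality is clear. For the second, let $e=(f-\bar f)/|f-\bar f|$, with $e=0$ where $f=\bar f$. The allocation $\pi_a=(1+\frac12\ell_a^T(e-\bar e))/m$ has the value $\frac12\int_Se^T\Sigma(f-\bar f)$, and $\Sigma\succeq I/(2r)$.

\emph{Step 2: the stages and the potential.} Let $\varepsilon\in(0,\delta]$ be small, let $J$ be a large multiple of $m$ and let $L:=J\theta$. Constants in $O(\cdot)$ do not depend on $\varepsilon$, $J$, the stage, the initial function or the controller. Stage $j$ is the interval $I_j:=[jL,(j+1)L)$. At its start, the instants waiting to be read by channel $i$ form the \emph{buffer}
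\[
S_i=I_{j-1}\cup\Rc_i,\qquad\Rc_i\subset I_{j-2},\qquad|\Rc_i|=\delta L,
\]
where $\Rc_i$ is a finite union of intervals. Initially $\Rc_i=[-2L,-2L+\delta L)$. During the stage, we hold back a set $\Rc_i'\subset I_{j-1}$ of measure $\delta L$, and $\tau_i$ maps $I_j$ bijectively onto $S_i\setminus\Rc_i'$ by finitely many translations. The next buffer is $S_i'=I_j\cup\Rc_i'$. Any delays built in this way are piecewise constant, belong to $\Hc_1$ and satisfy $0<h_i\le\bar h:=3L$. By causality, the solution up to the end of a stage does not depend on how the later stages are played.

Let $\bar q_i$ be the mean of $q_i$ over $S_i$, and let $p^*:=-\Gamma^{-1}\sum_i(I-T_i)\bar q_i$. The constants $(p^*,\bar q_i)$ solve \eqref{eq:red} for all delays. The potential at the start of the stage is
\[
\Phi:=\nu(p(jL)-p^*)+(1-2\delta)\sum_{i=1}^N\Mc_{S_i}(q_i).
\]
Primes will denote the same quantities at the start of the next stage. We claim that, for suitable $\varepsilon$ and $J$, there is a $\lambda>1$ such that every stage with $\Phi>0$ can be played so that $\Phi'\ge\lambda\Phi$.

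To prove this, shift time so that the stage is $[0,L)$, and subtract the constant solution $(p^*,\bar q_i)$ from $(p,q_i)$. This changes neither $\Phi$ nor $\Phi'$, so we may assume that $\bar q_i=0$ and $p^*=0$.

\emph{Step 3: the packets.} Fix a channel $i$ and an allocation $\pi$ of $S_i$ whose value is at least $\Mc_{S_i}(q_i)-\varepsilon\Phi$. Consider the following $J+1$ weights on $S_i$:
\[
(1-\delta)\frac mJ\,\pi_a+\frac\delta J\,\mathbf 1_{\Rc_i}\quad(J/m\text{ copies for each }a),\qquad\text{and}\qquad\delta\,\mathbf 1_{S_i\setminus\Rc_i}.
\]
They sum to one. The first $J$ have integral $\theta$, and the last has integral $\delta L$. Cut $\Rc_i$ and $S_i\setminus\Rc_i$ into short intervals, and split each interval in proportion to the means of the weights over it. This partitions $S_i$ into a set $\Rc_i'$ as in Step 2 and $J$ \emph{packets} of measure $\theta$, with $J/m$ packets for each label.

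As $q_i$ is uniformly continuous on $S_i$, we can take the intervals so short that the integrals of $q_i$ and $|q_i|$ over each packet are within $\varepsilon\Phi/J$ of the corresponding weighted integrals. Let $\ell(\mathcal P)$ be the label of a packet $\mathcal P$. Using $\sum_a\ell_a=0$ and \eqref{eq:equiv}, we obtain
\begin{equation}\label{eq:packets}
\sum_{\mathcal P}\ell(\mathcal P)^T\int_{\mathcal P}q_i\ge(1-\delta)\Mc_{S_i}(q_i)-2\varepsilon\Phi,\qquad\int_{\mathcal P}|q_i|=O(\Phi/J).
\end{equation}

\emph{Step 4: a random reading order.} By \eqref{eq:strict}, $\|e^{-\Gamma^Ts}\|\le e^{-\alpha s}$ for $s\ge0$. Let $g_0,\ldots,g_{J-1}$ be the chain with transition matrix $\Pi(e^{-\Gamma^T\theta})$, started at a label for which $g_0^Tp(0)=\nu(p(0))$. In the slot $[k\theta,(k+1)\theta)$, each channel reads its first unread packet with label $g_k$. If there is none, it reads its first unread packet of any label, and we call the slot a \emph{mismatch}.

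On this slot, set $g(t):=g_k$ and $\xi(t):=e^{-\Gamma^T(t-k\theta)}g_k$. Then
\begin{equation}\label{eq:xi}
|\xi|\le1,\qquad|\xi-g|\le\theta\|\Gamma\|=\delta/(4r).
\end{equation}
Given $g_0,\ldots,g_k$, the jump of $\xi$ at $(k+1)\theta$ has mean zero, while $p((k+1)\theta)$ is fixed by causality. Differentiating $\xi^Tp$ along \eqref{eq:red} thus gives
\begin{equation}\label{eq:balance}
\nu(p(0))+\sum_i\E\int_0^L\xi^T(q_i\circ\tau_i)=\E[\xi(L^-)^Tp(L)]+\sum_i\E\int_0^L\xi^TT_iq_i.
\end{equation}
Let $J_a$ be the number of slots with label $\ell_a$. Let $\mathcal G$ be the event that $|J_a-J/m|\le\varepsilon J/m$ for all $a$, and that no label occurs more than $J/m$ times in the first $\lceil(1-\varepsilon)J\rceil$ slots. By the ergodic theorem, $\mathbb P(\mathcal G)\ge1-\varepsilon$ for all large $J$, whatever the initial label.

\emph{Step 5: the left-hand side of \eqref{eq:balance}.} On $\mathcal G$ there is no mismatch in the first $\lceil(1-\varepsilon)J\rceil$ slots. The expected number of mismatches is therefore at most $2\varepsilon J$. By \eqref{eq:equiv} and \eqref{eq:xi}, replacing $\xi$ by $g$ in the $i$-th integral costs at most $\delta\Mc_{S_i}(q_i)$. With \eqref{eq:packets}, this yields
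\[
\E\int_0^L\xi^T(q_i\circ\tau_i)\ge(1-2\delta)\Mc_{S_i}(q_i)-O(\varepsilon)\Phi.
\]
Hence the left-hand side of \eqref{eq:balance} is at least $\Phi-O(\varepsilon)\Phi$.

\emph{Step 6: the right-hand side of \eqref{eq:balance}.} Let $\widehat\Phi$ be the largest value of $\Phi'$ over the finitely many paths of the chain, and let $\Theta:=\Phi+\widehat\Phi$. The set $\Rc_i'$ lies in both the old and the new buffer. So, by \eqref{eq:equiv},
\begin{equation}\label{eq:mean}
\delta L|\bar q_i'|\le\int_{\Rc_i'}|q_i|+\int_{\Rc_i'}|q_i-\bar q_i'|=O(\Theta).
\end{equation}
Since $\|e^{\alpha\theta/2}e^{-\Gamma^T\theta}\|\le\rho$, Lemma \ref{lem:labels} shows that $e^{\alpha\theta/2}\xi(L^-)$ is a convex combination of labels. Together with \eqref{eq:mean}, this gives
\begin{equation}\label{eq:terminal}
\xi(L^-)^Tp(L)\le e^{-\alpha\theta/2}\,\nu\big(p(L)-(p^*)'\big)+O(\Theta/L).
\end{equation}
Next, write
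\begin{equation}\label{eq:split}
\int_0^L\xi^TT_iq_i=\int_0^Lg^TT_i(q_i-\bar q_i')+\int_0^L(\xi-g)^TT_i(q_i-\bar q_i')+\Big(\int_0^L\xi\Big)^TT_i\bar q_i'.
\end{equation}
This is $O(\Theta)$ on every path, and the second term is at most $\delta\Mc_{S_i'}(q_i)$. On $\mathcal G$ we have $|\int_0^L\xi|\le\theta|\sum_a(J_a-J/m)\ell_a|\le\varepsilon L$, so the third term is $O(\varepsilon)\Theta$ by \eqref{eq:mean}.

To bound the first term on $\mathcal G$, let $\Pi:=\Pi(T_i^T/(1-4\delta))$, and set $\pi_b(t):=\Pi_{ab}$ in the slots with label $\ell_a$. Then $T_i^Tg=(1-4\delta)\sum_b\pi_b\ell_b$ on $[0,L)$. Because $\Pi$ is doubly stochastic,
\[
\int_0^L\pi_b=\theta\sum_aJ_a\Pi_{ab}=(1+e_b)\frac Lm,\qquad|e_b|\le\varepsilon,\qquad\sum_be_b=0.
\]
Setting $\pi_b:=(1-e_b/\delta)/m$ on $\Rc_i'$ extends $\pi$ to an allocation of $S_i'$, with $|\sum_b\pi_b\ell_b|\le\varepsilon/\delta$ on $\Rc_i'$. The first term in \eqref{eq:split} is therefore at most $(1-4\delta)\Mc_{S_i'}(q_i)+O(\varepsilon)\Theta$. As $\Mc_{S_i'}(q_i)\ge0$ and $\mathbb P(\mathcal G)\ge1-\varepsilon$, we get
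\begin{equation}\label{eq:push}
\E\int_0^L\xi^TT_iq_i\le(1-3\delta)\,\E\,\Mc_{S_i'}(q_i)+O(\varepsilon)\Theta.
\end{equation}

\emph{Step 7: growth.} Let $\mu:=\max\{e^{-\alpha\theta/2},(1-3\delta)/(1-2\delta)\}<1$. Substituting Step 5, \eqref{eq:terminal} and \eqref{eq:push} into \eqref{eq:balance} gives
\[
\Phi\le\mu\widehat\Phi+O(\varepsilon+1/L)(\Phi+\widehat\Phi).
\]
Choosing $\varepsilon$ small and then $J$ large, we obtain $\widehat\Phi\ge\lambda\Phi$ for a fixed $\lambda>1$. Playing a path that attains $\widehat\Phi$ proves the claim.

The initial potential vanishes exactly when each $q_i$ is constant on its initial buffer and $p(0)=p^*$. These conditions define a subspace $\mathcal X$ of initial functions. It is proper: if some $VA_i\ne0$, then $q_i$ can be made nonconstant, and otherwise $p^*=0$ and we can take $Vx(0)\ne0$. For an initial function outside $\mathcal X$, we apply the claim at every stage, so that the potential at time $jL$ is at least $\lambda^j$ times its positive initial value. That potential is at most a fixed multiple of the maximum of $|x|$ over $[(j-2)L,jL]$. The result follows with $\beta=L^{-1}\log\lambda$.
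\end{proof}

We say that \eqref{eq:tds} \emph{can be kept bounded} if, for every $\bar h>0$, some causal controller makes $x$ bounded for each continuous initial function and each choice of piecewise constant delays in $\Hc_1$ bounded by $\bar h$. The controller may depend on the plant and on $\bar h$, and the bound may depend on the solution. Even this weak property forces the Riccati inequality, as soon as it survives small changes of the plant.

\begin{theorem}\label{th:dich}
The following statements are equivalent:
\begin{enumerate}[(i)]
\item The system \eqref{eq:tds}, and every system with sufficiently close matrices, can be kept bounded.
\item There is a $K$ such that $u=Kx$ exponentially stabilizes \eqref{eq:tds}, and every system with sufficiently close matrices, for all bounded delays in $\Hc_1$.
\item The Riccati inequality \eqref{eq:ric} is feasible with $\kappa_i=1$.
\end{enumerate}
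\end{theorem}
\begin{proof}
Assume (iii). As \eqref{eq:ric} is strict, the same $K$, $P$ and $Q_i$ work for all nearby plants. Given such a plant and a delay bound $\bar h$, they still work for small $\beta>0$ when $A_0$ is replaced by $A_0+\beta I$ and $\kappa_i$ by $e^{2\beta\bar h}$. The function $y(t):=e^{\beta t}x(t)$ then satisfies
\[
\frac{d}{dt}\,y^TPy\le\sum_i\left((y\circ\tau_i)^TQ_i(y\circ\tau_i)-y^TQ_iy\right).
\]
By \eqref{eq:gain}, $y(t)^TPy(t)\le y(0)^TPy(0)+\sum_i\int_{-\bar h}^0y^TQ_iy$. This proves (ii), which clearly implies (i).

If (iii) fails, Proposition \ref{prop:hautus} gives a solution $(V,\Gamma,T_i)$ of \eqref{eq:hautus}. For every $\alpha\in(0,1)$, the triple $(V,\Gamma+\alpha I,(1-\alpha)T_i)$ satisfies \eqref{eq:hautus} and \eqref{eq:strict} for the plant $(A_0+\alpha I,A_i/(1-\alpha),B)$. By Theorem \ref{th:div}, (i) fails.
\end{proof}

Two consequences are worth noting. First, the delays used in Theorem \ref{th:div} belong to the usual class of bounded piecewise continuous delays. Feasibility of \eqref{eq:ric} with $\kappa_i=1$ is therefore necessary for delay-independent stabilization over that class by any causal method, provided that stabilizability persists under small changes of the plant. Second, for $B=0$, Theorem \ref{th:dich} gives a dynamical meaning to Riccati stability, which complements the algebraic description in \cite{Humpherys}.

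\subsection{Example}\label{sec:example}

Let $N=1$ and
\[
A_0=\begin{bmatrix}-1&1&0\\0&-1&1\\0&0&-1\end{bmatrix},\qquad
A_1=\begin{bmatrix}0&0&0\\3&0&0\\0&-3&0\end{bmatrix},\qquad
B=\begin{bmatrix}1\\0\\0\end{bmatrix}.
\]
We have $\det(sI-A_0-e^{-sh}A_1)=(s+1)^3$. So, with $u=0$, the system is exponentially stable for every constant delay, and its spectrum does not depend on the delay. On the other hand, with $\sigma:=1+\alpha$, the matrices
\[
V=\begin{bmatrix}0&\sigma&1\\0&-\sigma&0\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}\alpha&\sigma\\-\sigma&\alpha\end{bmatrix},\qquad
T_1=\frac{2\sigma^2}{3}\begin{bmatrix}0&0\\1&1\end{bmatrix}
\]
satisfy \eqref{eq:hautus}. Since $\|T_1\|=2\sqrt2\sigma^2/3$, the condition \eqref{eq:strict} holds for $\alpha=0.01$. By Theorem \ref{th:div}, once samples may be reordered within a long enough finite window, no causal controller keeps all the solutions of this system bounded.

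\section{Conclusion}

The scaled small-gain LMI has been shown to describe the limit of causal control over the delays with prescribed $L_2$-gain bounds, with no positivity assumption on the plant. For retarded systems with state delays of unit gain and an undelayed input, infeasibility away from the boundary of the feasible set leads to exponential divergence under every causal controller, within a finite delay bound. A design that improves on these conditions must therefore use more information about the delays, such as a bound on their size, the preservation of order, or a preview of their future values.

Two questions are not settled here. One is to find the exact limit for output-feedback, for which Theorem \ref{th:main} gives only a lower bound. The other is to obtain useful estimates of the delay bound $\bar h$ in Theorem \ref{th:div}.

\begin{thebibliography}{99}

\bibitem{Boyd} S.~Boyd, L.~El Ghaoui, E.~Feron, and V.~Balakrishnan. \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

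\bibitem{Gu} K.~Gu, V.~L. Kharitonov, and J.~Chen. \emph{Stability of Time-Delay Systems}. Birkh\"auser, 2003.

\bibitem{Fridman} E.~Fridman. \emph{Introduction to Time-Delay Systems}. Birkh\"auser, 2014.

\bibitem{Briat} C.~Briat. Stability and performance analysis of linear positive systems with delays using input-output methods. \emph{International Journal of Control}, 91(7):1669--1692, 2018. arXiv:1703.00405.

\bibitem{Kao} C.-Y. Kao and A.~Rantzer. Stability analysis of systems with uncertain time-varying delays. \emph{Automatica}, 43:959--970, 2007.

\bibitem{Steinberger} M.~Steinberger and M.~Horn. A non-conservative stability criterion for networked control systems with time-varying packet delays. arXiv:2103.16514, 2021.

\bibitem{Wu} F.~Wu. State feedback control of state-delayed LPV systems using dynamic IQCs. arXiv:2602.15282, 2026.

\bibitem{Megretski} A.~Megretski and S.~Treil. Power distribution inequalities in optimization and robustness of uncertain systems. \emph{Journal of Mathematical Systems, Estimation and Control}, 3:301--319, 1993.

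\bibitem{Shamma} J.~S. Shamma. Robust stability with time-varying structured uncertainty. \emph{IEEE Transactions on Automatic Control}, 39(4):714--724, 1994.

\bibitem{Paganini} F.~Paganini. \emph{Sets and Constraints in the Analysis of Uncertain Systems}. PhD thesis, California Institute of Technology, 1996.

\bibitem{Savkin} A.~V. Savkin and I.~R. Petersen. Nonlinear versus linear control in the absolute stabilizability of uncertain systems with structured uncertainty. \emph{IEEE Transactions on Automatic Control}, 40(1):122--127, 1995.

\bibitem{Verriest} E.~I. Verriest. Problem 1.11: Riccati stability. In V.~D. Blondel and A.~Megretski, editors, \emph{Unsolved Problems in Mathematical Systems and Control Theory}, pages 49--53. Princeton University Press, 2004.

\bibitem{Humpherys} J.~Humpherys. Riccati stability without auxiliary matrices. arXiv:2609.06275, 2026.

\bibitem{Bismut} J.-M. Bismut. Conjugate convex functions in optimal stochastic control. \emph{Journal of Mathematical Analysis and Applications}, 44:384--404, 1973.

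\bibitem{Packard} A.~Packard, K.~Zhou, P.~Pandey, and G.~Becker. A collection of robust control problems leading to LMI's. In \emph{30th IEEE Conference on Decision and Control}, pages 1245--1250, 1991.

\bibitem{Balakrishnan} V.~Balakrishnan and L.~Vandenberghe. Semidefinite programming duality and linear time-invariant systems. \emph{IEEE Transactions on Automatic Control}, 48(1):30--41, 2003.

\bibitem{Douglas} R.~G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proceedings of the American Mathematical Society}, 17:413--415, 1966.

\bibitem{Gahinet} P.~Gahinet and P.~Apkarian. A linear matrix inequality approach to $H_\infty$ control. \emph{International Journal of Robust and Nonlinear Control}, 4:421--448, 1994.

\bibitem{Strassen} V.~Strassen. The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36:423--439, 1965.

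\bibitem{Ekeland} I.~Ekeland, A.~Galichon, and M.~Henry. Comonotonic measures of multivariate risks. \emph{Mathematical Finance}, 22(1):109--132, 2012.

\end{thebibliography}

\end{document}
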